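# Kinematic Coresets by Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof that a $(k,\varepsilon)$-coreset of $n$ moving clients in $\mathbb{R}^d$, for constant $d$, can be maintained with size and update time polynomial in $k\log(n)/\varepsilon$. This is the main result of Feldman, Gil, Knepper, Julian and Rus (ICRA 2013). We use a different data structure: sort the clients by their interleaved binary digits, and keep those that differ earliest from their predecessors. The coreset is always correct and has the optimal size $O(k/\varepsilon^d)$. A move takes $O(\log n)$ worst-case time, provided that the first differing bit of two coordinates can be found in constant time, as it can for machine integers and floating-point numbers. For real coordinates without bit operations, a randomized variant has size $O(k(\log(n)/\varepsilon)^d)$ and expected update time $O(\log^2 n)$. It is correct with probability at least $1-1/n$ after any sequence of moves fixed in advance.**

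## I. Introduction

Suppose that $k$ servers must stay close to $n$ clients whose motion is unknown in advance. Placing the servers is expensive, particularly under connectivity or velocity constraints. It helps to optimize over a few representative clients, provided that they represent the others for every placement and can be updated quickly.

Feldman et al. [1] call such a maintained set a *kinematic coreset*. Their main theorem [1, Theorem 4.7] bounds its size and expected update time by a polynomial in $k\log(n)/\varepsilon$. Neither bound depends on the spread, the ratio between the largest and smallest distances among the clients.

For a static set, one client from each occupied cell of a suitable grid is a coreset. The difficulty is that the right cell size depends on the optimal cost, which a single move can change by an arbitrary factor. In this paper we rank the clients so that, for every dyadic grid at once, an initial segment of the ranking has exactly one client in each occupied cell. The cell size is then needed only in the analysis.

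### A. Previous Work

The construction in [1] maintains a hierarchy of random samples and heaps. Its proof is a sketch that refers to earlier bicriteria approximation results. Chan [2] maintains approximate $k$-centers in logarithmic time for constant $k$. Dynamic structures for doubling metrics [3], [4] have bounds that depend on the spread.

The simplest earlier proof that we know uses a *merge-and-reduce* tree [5], [6], in which each node stores a coreset of its children's coresets; see [7, Appendix B] for the $k$-center case. It has four ingredients:

1. a count of the small cells that meet $k$ balls [8];
2. a static algorithm that finds the right scale, such as farthest-point traversal [9], and its analysis;
3. the behavior of coresets under union and under repeated reduction;
4. an induction over the tree, with accuracy about $\varepsilon/\log n$ to absorb the accumulated error.

Our proof keeps the first ingredient and replaces the other three by one observation about sorted words.

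The tools we use are classical. The ordering is Morton's [10]. Bern, Eppstein and Teng [11] build quadtrees from adjacent pairs in this order, and Chan, Har-Peled and Jones [12] use such orders to simplify dynamic proximity problems. Our observation about words is a familiar property of longest-common-prefix arrays [13].

The closest coreset constructions are those of de Berg, Biabani and Monemizadeh [14], who sketch every grid on a bounded integer universe and select the finest with few occupied cells, and Abrahamsen et al. [15], who refine the cells of a compressed quadtree. Our coreset also represents the top of a quadtree, but we store neither the quadtree nor the grids.

### B. Our Contributions

*1) **A Short Proof**:* Theorem 4.3 gives a deterministic kinematic coreset of size $O(k/\varepsilon^d)$. A move exchanges at most three of its clients. With the bit operation described in Section II, it takes $O(\log n)$ time, independently of $k$, $\varepsilon$ and the spread. The only data structure used is a balanced search tree.

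*2) **Real Coordinates**:* Theorem 5.1 removes the bit operation by using random words. It needs only arithmetic, comparisons and uniform random numbers, all of which are used in [1]. For moves fixed in advance, it attains the success probability $1-1/n$ of [1, Theorem 4.1]. This variant takes longer to prove, and our claim of simplicity concerns Theorem 4.3. Merge-and-reduce retains the advantage of being deterministic without bit operations.

We prove the guarantees of [1] for our own procedures INIT and MOVE, and do not verify the pseudocode printed there. Some change to that construction is necessary: with its stated sample size $k/\varepsilon^2$, it fails in dimension three (Remark 4.4).

### C. Paper Roadmap

Section II fixes the problem and the model. Section III gives the algorithms, and Section IV contains the whole proof of the main theorem. Section V treats real coordinates without bit operations.

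## II. Problem Statement

Let $d\ge1$ be constant, $k\ge1$ an integer, and $\varepsilon\in(0,1/2)$. Let $P$ be a set of $n\ge2$ clients with positions in $\mathbb{R}^d$. Clients may share a position, and each has a fixed identifier that breaks all ties. Write

$$\mathrm{Dist}(p,C)=\min_{c\in C}\|p-c\|,\qquad r(P,C)=\max_{p\in P}\mathrm{Dist}(p,C),$$

and let $r^*$ be the minimum of $r(P,C)$ over all sets $C\subseteq\mathbb{R}^d$ of $k$ centers. As in [1], a subset $S\subseteq P$ is a *$(k,\varepsilon)$-coreset* if

$$\mathrm{Dist}(p,S)\le\varepsilon r^*\quad\text{for every }p\in P. \tag{1}$$

The triangle inequality then gives $r(P,C)\le r(S,C)+\varepsilon r^*$. Hence every set $C$ of $k$ centers, constrained or not, satisfies

$$(1-\varepsilon)\,r(P,C)\le r(S,C)\le r(P,C).$$

The task is to maintain such a set $S$ under calls to $\mathrm{MOVE}(p,p')$, which relocates client $p$ to an arbitrary position $p'$. Its size and the time per call must be polynomial in $k\log(n)/\varepsilon$.

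No machine model is specified in [1]. In Sections III and IV we charge constant time for finding the most significant bit in which two input coordinates differ, as is usual for quadtrees. For integers that fit in a machine word, this is the leading bit of their exclusive-or. For floating-point numbers, one compares signs, then exponents, then mantissas. For longer binary coordinates it costs no more than reading them. This convention affects only the running time; correctness and size hold for all real inputs.

## III. Algorithms

A real number $x$ has a sign bit, equal to $1$ if $x<0$ and $0$ otherwise. It also has a digit $\lfloor |x|/2^j\rfloor \bmod 2$ at each *level* $j\in\mathbb{Z}$.

The *word* of a point lists its $d$ sign bits and then the digits of its coordinates by decreasing level, taking the axes in order within each level. All sufficiently high digits are zero, so the words of two distinct points have a first difference.

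Sort the clients lexicographically by word, and define

$$\mathrm{gap}(p)=\text{the level of the first difference between }p\text{ and its predecessor}.$$

The gap is $+\infty$ if $p$ has no predecessor or a sign differs, and $-\infty$ if the two positions coincide.

**The coreset $S$ consists of the $m$ clients with the largest gaps**, or of all clients if $n\le m$.

We use three balanced search trees. The tree $T$ holds all clients ordered by word. The other two hold $S$ and $R=P\setminus S$, ordered by gap. Words are never written out, since $O(d)$ operations compare two of them and return the level of their first difference.

**Algorithm 1:** INIT$(P,m)$

```
1  T ← the clients of P, sorted by word
2  Compute the gap of every client
3  S ← the min(m, n) clients with the largest gaps;  R ← P \ S
```

**Algorithm 2:** MOVE$(p,p')$

```
1  a ← the successor of p in T
2  Delete p from T, change its position to p', and reinsert it
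3  b ← the successor of p in T
4  for each q in {p, a, b} that exists do
5      Recompute gap(q) and update its key in S or R
6      if R is nonempty and its maximum outranks the minimum of S then
7          Exchange these two clients between R and S
```

## IV. Analysis

A *$j$-cell* is a class of points that agree in their signs and in all digits of level at least $j$. Apart from their boundaries, the $j$-cells are the cubes of the grid $2^j\mathbb{Z}^d$, so each has diameter at most $2^j\sqrt d$. A cell is *occupied* if it contains a client.

We first show that $S$ represents every grid with few occupied cells, and then that a sufficiently fine grid has few occupied cells.

*Proposition 4.1 (Sorted Words):* If at most $m$ of the $j$-cells are occupied, then $S$ contains a client from each of them.

*Proof:* A $j$-cell is defined by a common prefix, so its clients are consecutive in sorted order. Hence $\mathrm{gap}(p)\ge j$ exactly when $p$ is the first client of its $j$-cell. There are at most $m$ such clients, and all other clients have smaller gaps, so they all belong to $S$. ■

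*Proposition 4.2 (Grid Count, cf. [8]):* For some integer $j$, at most $k(5\sqrt d/\varepsilon)^d$ of the $j$-cells are occupied, and any two clients in the same $j$-cell are within distance $\varepsilon r^*$.

*Proof:* If $r^*=0$, there are at most $k$ distinct positions, and we take $j$ small enough to separate them. Otherwise choose $j$ with

$$\frac{\varepsilon r^*}{2\sqrt d}<2^j\le\frac{\varepsilon r^*}{\sqrt d}.$$

Each $j$-cell has diameter at most $\varepsilon r^*$. The clients lie in $k$ balls of radius $r^*$. The projection of one ball onto one axis meets at most

$$\frac{2r^*}{2^j}+2<\frac{4\sqrt d}{\varepsilon}+2<\frac{5\sqrt d}{\varepsilon}$$

grid intervals, so each ball meets at most $(5\sqrt d/\varepsilon)^d$ cells. ■

*Theorem 4.3 (Main Theorem):* Let $m=\lceil k(5\sqrt d/\varepsilon)^d\rceil$. Run INIT with this $m$ on any $n$ clients, followed by any finite sequence of calls to MOVE. Then:

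(i) $S$ is a $(k,\varepsilon)$-coreset of the current set $P$;

(ii) $|S|\le m=O(k/\varepsilon^d)$;

(iii) each call to MOVE makes at most three exchanges in $S$ and takes $O(\log n)$ worst-case time in the model of Section II.

*Proof:* A gap depends only on a client and its predecessor. Moving $p$ can therefore change only the gaps of $p$, its old successor $a$, and its new successor $b$. After one key changes, at most one exchange restores $S$ to the clients with the largest keys, and Lines 6–7 perform it. Thus MOVE maintains $S$ as defined in Section III with a constant number of search tree operations. This gives (ii) and (iii).

For (i), take $j$ from Proposition 4.2. By Proposition 4.1, every client shares its $j$-cell with a member of $S$, which is within distance $\varepsilon r^*$ of it. ■

*Remark 4.4 (The Size Is Optimal):* Let $g=\lceil 1/(\varepsilon\sqrt d)\rceil$, and let $P$ consist of $k$ disjoint integer translates of $\{1,\dots,g\}^d$. Then $r^*\le\sqrt d\,(g-1)/2<1/\varepsilon$. Distinct clients are at distance at least $1$, so (1) forces $S=P$ and $|S|\ge k/(\varepsilon\sqrt d)^d$.

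For $k=1$ and $d=3$, this is $\Omega(\varepsilon^{-3})$ points. The call INIT$(P',k/\varepsilon^2)$ in [1, Theorem 4.7] returns at most $\varepsilon^{-2}$ points from each of $O(\log n)=O(\log(1/\varepsilon))$ levels. For small $\varepsilon$ it therefore cannot satisfy (1), even before any move.

## V. Real Coordinates Without Bit Operations

Unit-cost bit operations on arbitrary reals are a strong assumption; see [16] for a study of their role in dynamic quadtrees. Proposition 4.1, however, uses only that cells are defined by prefixes. We can therefore replace binary digits by random cuts. The exponential clocks below, and their online refinement, are borrowed from Mondrian processes [17], [18].

*Theorem 5.1:* Consider a real RAM with arithmetic, comparisons and uniform samples from $[0,1]$. Let

$$L=\lceil\log_2((d+1)n^3)\rceil,\qquad m=\lceil k(1+4L/\varepsilon)^d\rceil.$$

A set $S$ of at most $m$ clients can be maintained in $O(\log^2 n)$ expected time per move. After any sequence of moves fixed in advance, $S$ is a $(k,\varepsilon)$-coreset with probability at least $1-1/n$.

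*Proof:* **Words.** On each axis, every two consecutive distinct client coordinates bound a *slab*. Give each slab an independent exponential *clock* whose rate is its width. List the slabs of all axes by increasing clock, and let the word of a client record on which side of each slab it lies. The level of a slab is minus its clock. Define gaps and $S$ as before.

A *cell at time $t$* is a class of clients that no slab with clock at most $t$ separates. These classes are defined by prefixes, so Proposition 4.1 holds for them with $j=-t$.

**Updates.** Between the deletion and reinsertion in Line 2 of MOVE, update the slabs as follows.

- If a coordinate disappears, merge its two slabs and keep the smaller clock. If it was extreme, discard its slab, if any.
- If a new extreme coordinate creates a slab, draw a fresh clock.
- If a new coordinate splits a slab with clock $\tau$ into widths $w_1,w_2$, part $i$ keeps $\tau$ with probability $w_i/(w_1+w_2)$. The other part receives $\tau$ plus a fresh exponential whose rate is that part's width.

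The clocks remain independent with the required rates. For a merge, the minimum of independent exponentials is exponential with the sum of their rates. For a split, the joint density at $t_1<t_2$ is

$$w_1e^{-(w_1+w_2)t_1}\cdot w_2e^{-w_2(t_2-t_1)}=w_1e^{-w_1t_1}\cdot w_2e^{-w_2t_2},$$

and the case $t_2<t_1$ is symmetric.

For two unmoved clients, these operations preserve the smallest clock between them on each axis. Their order and the level of their first difference are thus unchanged, so MOVE still maintains $S$.

Store each axis in a balanced tree with coordinate multiplicities and subtree minima of the clocks. Comparing two words, or computing a gap, takes $d$ range-minimum queries and hence $O(\log n)$ time. An exponential can be generated from uniform samples and comparisons in constant expected time [19]. A move therefore takes $O(\log^2 n)$ expected time.

**Accuracy.** If $r^*=0$, apply Proposition 4.1 with $t$ larger than all clocks. Otherwise $k<n$, and we put $t=L/(\varepsilon r^*)$.

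The slabs between two clients at distance more than $\varepsilon r^*$ have total width more than $\varepsilon r^*$. Such a pair shares a cell at time $t$ with probability at most $e^{-L}$.

Now fix an axis and one of $k$ balls of radius $r^*$ that cover $P$. Let $X$ count the slabs within the ball's projection whose clocks are at most $t$. These slabs have total width at most $2r^*$, and one of width $w$ is counted with probability at most $wt$. Independence gives $\mathbb{E}[2^X]\le e^{2r^*t}=e^{2L/\varepsilon}$, so by Markov's inequality

$$\Pr[X>4L/\varepsilon]\le(e/4)^{2L/\varepsilon}\le(e/4)^{4L}\le e^{-L}.$$

There are at most $n^2+dk\le(d+1)n^2$ bad events of these two kinds, so with probability at least $1-1/n$ none occurs. In that case every cell has diameter at most $\varepsilon r^*$, and the clients of each ball lie in at most $(1+4L/\varepsilon)^d$ cells. Proposition 4.1 now gives (1). ■

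## VI. Conclusion

A kinematic coreset can be read from the gaps in one sorted list. The largest gaps mark one client in each occupied cell of every sufficiently coarse grid, and a move changes at most three gaps. The algorithm never has to estimate the clustering cost or compute a coreset of a coreset.
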